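\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem*{theorem*}{Theorem}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\one}{\mathbf{1}}

\title{The Optimal Consistency--Robustness Tradeoff in\\ Non-Clairvoyant Scheduling via Safety Filtering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Predicted job sizes let a scheduler reduce total completion time, but wrong predictions can make it much worse than Round Robin. The usual remedy reserves a fixed share of the machine for Round Robin. To guarantee a competitive ratio of $r$, this remedy and its refinements lose a factor $1+\Theta(1/r)$ on correct predictions, and the optimal tradeoff curve has been known only for two jobs. We determine it exactly for deterministic schedulers and every number of jobs. We treat $r$-competitiveness as a safety constraint, compute its maximal safe set, and obtain a least-restrictive \emph{safety filter}. Our main theorem shows that serving jobs in predicted order through this filter (i) is always $r$-competitive, (ii) has the best possible ratio on correct predictions, and (iii) degrades linearly with the prediction error. With no bound on the number of jobs, the optimal ratio is
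\[
r-r\Bigl(1-\frac{r+2}{r^2}\Bigr)^{r/(r+2)}=1+\frac1{r^2}+O(r^{-3}).
\]
For randomized schedulers, we prove that the optimal ratio is $1+\Theta(r^{-3})$. Both upper bounds use only a predicted order, and both lower bounds hold even when all sizes are predicted.
\end{abstract}

\section{Introduction}

In non-clairvoyant scheduling, one machine must process $n$ jobs whose sizes are revealed only when they finish. The objective is the sum of the completion times. Round Robin is within a factor $2n/(n+1)$ of the optimum, and no deterministic scheduler does better~\cite{mpt}. A scheduler that trusts predicted sizes is optimal when they are right, but can lose a factor $n$ when they are wrong. One therefore seeks a small ratio $c$ on correct predictions (\emph{consistency}) together with a bounded ratio $r$ on all inputs (\emph{robustness})~\cite{lv}.

Purohit, Svitkina and Kumar~\cite{psk} studied this tradeoff for two problems, ski rental and scheduling, which have since become standard test cases for algorithms with predictions. Wei and Zhang~\cite{wz} proved that the ski rental tradeoffs are optimal. For scheduling, they gave a lower bound for every $n$ and a matching algorithm for $n=2$. For general $n$, the best bounds known to us disagree even in the exponent. They place $c-1$ between about $1/(2r^2)$~\cite{wz} and $1/(r-1)$~\cite{bcls}.

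This leaves a basic question open: \textit{how much must a scheduler lose on correct predictions in order to remain $r$-competitive on wrong ones?} We answer it with an idea from safe reinforcement learning. Oh, Nguyen, Hu and Fisac~\cite{oh} show that a hard constraint can be delegated to a filter that intervenes only at the boundary of the \emph{maximal} safe set. The task policy can then ignore the constraint, and no attainable performance is lost.

\textbf{Contributions.}
\textit{Our starting observation is that $r$-competitiveness is a safety constraint whose maximal safe set is described by one observable inequality.} The corresponding filter mixes in Round Robin only when this inequality is about to fail. We prove that following the predicted order through the filter attains the optimal deterministic tradeoff for every $n$ and every feasible $r$, and we give this tradeoff in closed form. We also bound the cost of the same scheduler under imperfect predictions. Finally, we show that randomization improves the optimal excess $c-1$ from order $r^{-2}$ to order $r^{-3}$, and no further.

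\section{Background and Related Work}

\paragraph{Scheduling with predictions.}
Preferential Round Robin~\cite{psk} divides the machine in fixed proportions between Round Robin and the job predicted to be shortest. At robustness $r>2$, its consistency guarantee is $1+1/(r-2)$. Lindermayr and Megow~\cite{lm} showed that time sharing needs only a predicted order, and they introduced the error measure that we use. Benomar, Cosson, Lindermayr and Schl\"oter~\cite{bcls} obtain consistency $1+\alpha$ and robustness $1+1/\alpha$ when each job is supposed to emit a signal after an $\alpha$ fraction of its work. Predicted sizes can supply such signals, which gives $c=1+1/(r-1)$. Random sampling of jobs has been used to test or select predictions~\cite{im,ekmm,bcls}, and our randomized scheduler borrows that idea. By contrast with these methods, we tie the amount of hedging to the margin that remains in the robustness guarantee.

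\paragraph{Lower bounds.}
The classical adversary ends the unfinished jobs just above the service they have received~\cite{mpt}. Wei and Zhang~\cite{wz} use it with equal predictions and obtain, for deterministic schedulers with $c=1+\lambda$,
\begin{equation}\label{eq:wz}
r\ \ge\ \frac{n+n(n+1)\lambda}{1+\lambda(n+1)(n+2)/2}.
\end{equation}
We use the same predictions and adversary. Our improvement comes from combining the constraints that the adversary imposes at about $n/(r+1)$ successive completions.

\paragraph{Safety filters.}
A safety filter overrides proposed actions that would lead to failure; see~\cite{hsu} for a survey and~\cite{leap} for a recent filter that tracks an accumulated budget. Projecting a heuristic onto actions that preserve a worst-case guarantee also appears in root finding~\cite{itp} and online matching~\cite{lyr}. We take from~\cite{oh} the principle that a least-restrictive filter preserves the constrained optimum. That principle does not identify the best task policy or its value. Doing so for scheduling is the main work of this paper, and our proofs are self-contained.

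\section{Problem Formulation}

We first express robustness as a constraint on the state of the schedule. We then define the filter that enforces it.

\subsection{Safety-Critical Scheduling}

Jobs $1,\dots,n$ are available at time zero and have unknown sizes $p_j>0$. A \emph{schedule} specifies the service $e_j(t)\le p_j$ that job $j$ has received by time $t$. Each $e_j$ is nondecreasing, $e(0)=0$, and $\sum_je_j$ is $1$-Lipschitz. Thus preemption, sharing and idling are allowed. Job $j$ completes at the first time $C_j$ with $e_j(C_j)=p_j$, and the cost is $\ALG=\sum_jC_j$.

Serving the shortest job first is optimal. Its cost is $\OPT=F(p)$, where for $x\in\mathbb R_+^n$
\begin{equation}\label{eq:F}
F(x)=\sum_jx_j+\sum_{i<j}\min(x_i,x_j)
=\min_{\pi\in S_n}\sum_j\pi(j)\,x_j
=\int_0^\infty\frac{k_h(k_h+1)}2\,dh,
\end{equation}
with $k_h=\#\{j:x_j>h\}$. The function $F$ is monotone, concave and positively homogeneous, hence superadditive.

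A \emph{scheduler} knows $n$, receives advice, and observes completions as they occur. Formally, fix the advice and any random seed. If $p'$ agrees with $p$ on the jobs completed by time $t$ and satisfies $p'_j>e_j(t)$ on the others, then the runs on $p$ and $p'$ coincide on $[0,t]$.

\emph{Size advice} is a vector $y$, and it is correct if $y=p$. \emph{Order advice} is a list of the jobs, and it is correct if their sizes are nondecreasing along the list. Sorting turns size advice into order advice.

\begin{definition}[Consistency and robustness]
A scheduler is \emph{$r$-robust} if $\ALG\le r\,\OPT$ for all sizes and all advice. It is \emph{$c$-consistent} if $\ALG\le c\,\OPT$ whenever the advice is correct. For a randomized scheduler, $\ALG$ is replaced by its expectation, with the sizes and the advice fixed in advance.
\end{definition}

When the jobs are numbered in the advised order, the prediction error~\cite{lm} is
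\[
\eta(p)=\sum_{i<j}(p_i-p_j)^+ .
\]
Following the advice blindly costs exactly $\OPT+\eta(p)$.

Let $U$ be the set of unfinished jobs and let $m=|U|$. The cost accumulated by time $t$ is $A(t)=\sum_j\min(C_j,t)$, which grows at rate $m$. We define the \emph{safety margin}
\begin{equation}\label{eq:g}
g(t)=r\,F(e(t))-A(t).
\end{equation}
The scheduler can compute $g$ without knowing the unfinished sizes. For $r\ge2n/(n+1)$, the maximal safe set is $\{g\ge0\}$. A deterministic scheduler that leaves it is not $r$-robust (Lemma~\ref{lem:unsafe}), and Round Robin stays in it from any of its points (Proposition~\ref{prop:perfect}).

\subsection{Filtered Scheduling}

An \emph{action} is a probability vector $a$ of service rates, supported on $U$. Round Robin is the action $a^{\rm RR}=\one_U/m$. Under action $a$, the margin has right derivative
\[
\Delta(a)=r\,F'(e;a)-m,
\]
where $F'(e;a)$ is the one-sided directional derivative.

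\begin{definition}[Scheduling filter]\label{def:filter}
If $g>0$, the filter executes the proposed action $a$. Otherwise it executes $(1-\theta)a+\theta a^{\rm RR}$, with the least $\theta\in[0,1]$ for which this action has $\Delta\ge0$.
\end{definition}

Proposition~\ref{prop:perfect} shows that such a $\theta$ exists. It also shows that this is the continuous-time counterpart of a perfect filter in the sense of~\cite{oh}.

\begin{definition}[Filtered priority rule]
The \emph{filtered priority rule} always proposes to give the whole machine to the first unfinished job in the advised order, and executes the output of the filter.
\end{definition}

The proposal does not depend on $r$, and the filter does not look at the advice.

\section{Safe Scheduling Theory}

We now state the optimal tradeoffs. The following assumption excludes only the trivial case of one job and values of $r$ that no deterministic scheduler attains.

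\begin{assumption}[Feasible robustness]\label{ass}
The number of jobs is $n\ge2$, and $r\ge2n/(n+1)$.
\end{assumption}

Let $K=\lfloor (n+1)/(r+1)\rfloor$ and define
\begin{equation}\label{eq:cn}
c_n(r)=r-\Bigl(r-1+\frac{(r+1)K}{n+1}\Bigr)\prod_{k=1}^{K}\Bigl(1-\frac{r}{(r-2)(n+1)+(r+2)k}\Bigr).
\end{equation}

\begin{theorem}[Safe and optimal scheduling under the filter]\label{thm:main}
Under Assumption~\ref{ass}, the following statements hold.
\begin{enumerate}
\item \textbf{Safety.} The filtered priority rule is $r$-robust.
\item \textbf{Optimality.} The rule is $c_n(r)$-consistent with order advice. No deterministic $r$-robust scheduler for $n$ jobs has smaller consistency, even with size advice.
\item \textbf{Arbitrarily many jobs.} For $r\ge2$,
\begin{equation}\label{eq:c}
c(r):=\sup_nc_n(r)=r-r\Bigl(1-\frac{r+2}{r^2}\Bigr)^{r/(r+2)}.
\end{equation}
\item \textbf{Imperfect advice.} For $r>2$ and any advised order, the rule satisfies
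\begin{equation}\label{eq:smooth}
\ALG\le\Bigl(1+\frac1{(r-2)(r+1)}\Bigr)\OPT+\frac{r-1}{r-2}\,\eta(p).
\end{equation}
\end{enumerate}
\end{theorem}

A randomized scheduler may leave the safe set on some runs, because its guarantee holds only in expectation. Probabilistic specifications are known to complicate least-restrictive filtering~\cite{heck}. Here they change the exponent of the tradeoff.

\begin{theorem}[Randomized scheduling]\label{thm:rand}
For $r\ge2$, let $c^{\rm rand}(r)$ be the infimum of all $c$ such that some randomized scheduler is $r$-robust and $c$-consistent for every number of jobs. With either size advice or order advice,
\[
1+\frac1{600\,r^3}\ \le\ c^{\rm rand}(r)\ \le\ 1+\frac{C}{r^3},
\]
where $C$ is an absolute constant.
\end{theorem}

\begin{proof}
Both theorems are proved in Appendix~\ref{app}.
\end{proof}

\begin{remark}[Why equal sizes are the worst case]
A sorted vector of sizes is a nonnegative combination of vectors $(0,\dots,0,1,\dots,1)$. Schedules for these layers can be added, completion by completion. Their costs add and so do their optima, while their margins are superadditive. Safe schedules for unit jobs therefore combine into a safe schedule for any sorted instance. The proof shows that the filtered priority rule completes each job no later than this combined schedule.
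\end{remark}

\begin{remark}[Comparison with earlier bounds]
Solving~\eqref{eq:wz} for $c$ gives~\eqref{eq:cn} with $K$ replaced by $1$. Theorem~\ref{thm:main} thus shows that the bound of Wei and Zhang is exact for feasible $r$ with $(n-1)/2<r\le n$. This covers the whole curve for $n\le4$. Over all $n$, their bound underestimates $c-1$ by a factor that tends to $2$ as $r$ grows. Inequality~\eqref{eq:smooth} improves both coefficients of the time-sharing guarantee $\frac r{r-2}(\OPT+\eta)$~\cite{lm}, and its first coefficient is within $O(r^{-3})$ of $c(r)$.
\end{remark}

\section{Numerical Illustration}

This section traces one run and evaluates the formulas above. It involves no simulation.

\subsection{A Worked Run}

Take $r=2$ and three jobs of size $1$. At time zero the margin is zero. The proposal has $\Delta=-1$ and Round Robin has $\Delta=1$, so the filter chooses $\theta=1/2$. The service rates are $(2/3,1/6,1/6)$ until job $1$ completes at time $3/2$. After that the filter is inactive, and the other jobs complete at times $9/4$ and $3$. The ratio is $(27/4)/6=9/8=c_3(2)$.

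If the sizes are instead $(1,1/4,1/4)$, all three jobs complete at time $3/2$. The cost is $9/2$ and the optimum is $9/4$, so the robustness bound is met with equality.

\subsection{Results}

Table~\ref{tab} compares the optimal curve with the earlier bounds. At $r=3$, the guaranteed loss on correct predictions falls from $50\%$ to $15.6\%$. At $r=2$, no deterministic scheduler improves on Round Robin uniformly in $n$, although~\eqref{eq:wz} left room for consistency $3/2$.

\begin{table}[h]
\centering
\begin{tabular}{lcccccc}
\toprule
Robustness $r$ & 2 & 2.5 & 3 & 4 & 6 & 10\\
\midrule
Upper bound~\cite{psk}, capped at $2$ & 2 & 2 & 2 & 1.500 & 1.250 & 1.125\\
Upper bound~\cite{bcls} & 2 & 1.667 & 1.500 & 1.333 & 1.200 & 1.111\\
\textbf{Optimal value $c(r)$} & \textbf{2} & \textbf{1.267} & \textbf{1.156} & \textbf{1.076} & \textbf{1.031} & \textbf{1.010}\\
Lower bound~\cite{wz}, supremum over $n$ & 1.500 & 1.137 & 1.080 & 1.039 & 1.016 & 1.005\\
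\bottomrule
\end{tabular}
\caption{Consistency of deterministic schedulers with no bound on the number of jobs.}
\label{tab}
\end{table}

\section{Conclusion}

We have determined the deterministic consistency--robustness tradeoff of single-machine non-clairvoyant scheduling for every number of jobs. It is attained by following the predicted order through a least-restrictive safety filter. Consistency $1+\lambda$ requires robustness $\Theta(\lambda^{-1/2})$ without randomization and $\Theta(\lambda^{-1/3})$ with it. Our randomized bounds fix the exponent but leave a large gap between the constants, so the exact randomized curve remains open. We have not treated weights, release dates or several machines.

\appendix
\section{Theoretical Results and Proofs}\label{app}

Assumption~\ref{ass} is in force through the proof of Theorem~\ref{thm:main}. It implies that $r>1$ and that $r(m+1)/2\ge m$ for every $m\le n$.

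\begin{lemma}[No robustness outside the safe set]\label{lem:unsafe}
A deterministic scheduler is $r$-robust if and only if $g(t)\ge0$ at all times on all of its runs.
\end{lemma}

\begin{proof}
If $g\ge0$, then $A(t)\le rF(e(t))\le rF(p)$ for all $t$, so $\ALG\le r\,\OPT$. Conversely, suppose that $g(t)<0$ on some run. Keep the advice and the completed sizes, and set $p'_j=e_j(t)+\varepsilon$ for each unfinished job. The run is unchanged up to time $t$. Its cost on $p'$ is therefore at least $A(t)$, which exceeds $rF(p')$ for small $\varepsilon>0$.
\end{proof}

\begin{proposition}[The filter is least restrictive]\label{prop:perfect}
In every state, $\Delta(a^{\rm RR})\ge0$. Every schedule whose rates are outputs of the filter has $g\ge0$ throughout. In a state with $g\ge0$, the filter changes a proposal only if holding it would make $g$ negative immediately.
\end{proposition}

\begin{proof}
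By superadditivity, for $x\in\mathbb R_+^n$ and $h\ge0$,
\begin{equation}\label{eq:rr}
rF(x+h\one_U)-rF(x)\ \ge\ rh\,\frac{m(m+1)}2\ \ge\ m^2h .
\end{equation}
Round Robin needs time $mh$ to supply this service, during which $A$ grows by $m^2h$. This proves the first claim. Since $\Delta$ is continuous in the action, the least $\theta$ in Definition~\ref{def:filter} exists.

Along a filtered schedule, $g$ is Lipschitz, $g(0)=0$, and $g'\ge0$ almost everywhere on $\{g\le0\}$. Hence $g\ge0$. Finally, a proposal $a$ is changed in a safe state only if $g=0$ and $\Delta(a)<0$.
\end{proof}

For the filtered priority rule, call the first unfinished job the \emph{leader} and the other unfinished jobs \emph{followers}. Define the \emph{level} $\ell(t)=\int_0^t\theta/m\,dt'$, with $\theta=0$ when the proposal is executed.

\begin{lemma}[Shape of the filtered run]\label{lem:shape}
The filtered priority rule produces a schedule that has finitely many linear pieces and never idles. Every follower has service $\ell(t)$, and the leader has service at least $\ell(t)$. On each piece where $\ell$ increases, $g$ is identically zero.
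\end{lemma}

\begin{proof}
Followers are served at rate $\theta/m$ and the leader at rate $1-\theta+\theta/m$, which gives the statement on service. Let $f(h)$ count the completed jobs of size greater than $h$. For these rates, the first expression in~\eqref{eq:F} gives
\[
F'(e;a)=1+\frac\theta m\binom m2+\sum_{j\in U}a_jf(e_j).
\]
This is affine in $\theta$. Its coefficients change only when a job completes or when the service of a job reaches the size of a completed job. There are finitely many such events.

Between two events, a proposal with $\Delta\ge0$ is executed throughout. A proposal with $\Delta<0$ is executed until $g=0$. From then until the next event, $\theta$ is constant and the executed action has $\Delta=0$.
\end{proof}

We next describe schedules by their states at completion times. For $p,\lambda\in\mathbb R_+^n$ and $1\le k\le n$, set
\begin{align*}
T_k(p,\lambda)&=p_1+\dots+p_k+(n-k)\lambda_k,\\
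g_k(p,\lambda)&=rF(p_1,\dots,p_k,\lambda_k,\dots,\lambda_k)-\sum_{i<k}T_i(p,\lambda)-(n-k+1)T_k(p,\lambda),
\end{align*}
with $\lambda_0=T_0=g_0=0$. Suppose that jobs complete in order without idling, and that all later jobs have service $\lambda_k$ when job $k$ completes. Then $T_k$ and $g_k$ are the time and the margin at that completion. As functions of $(p,\lambda)$, $T_k$ is linear, and $g_k$ is positively homogeneous and superadditive.

\begin{lemma}[Unit jobs]\label{lem:unit}
There are levels $0\le\lambda^*_1\le\dots\le\lambda^*_n\le1$ such that $g_k(\one,\lambda^*)\ge0$ for all $k$ and
\[
\sum_kT_k(\one,\lambda^*)=c_n(r)\,\frac{n(n+1)}2 .
\]
Every schedule for $n$ unit jobs that keeps $g\ge0$ costs at least this much. The same holds for $n=1$ and $r>1$.
\end{lemma}

\begin{proof}
Since $r>1$, we have $K<n$. Define
\[
\beta_k=\frac{r(n+k+1)}2-(n-k+1),\qquad d_k=n+1-(r+1)k,\qquad D_k=\sum_{i\le k}d_i .
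\]
Then $2\beta_k=(r-2)(n+1)+(r+2)k\ge r$ for $k\ge1$, and $d_k\ge0$ exactly when $k\le K$. Direct expansion gives $D_k=k(n-k)-(r-1)k(k+1)/2$ and
\begin{equation}\label{eq:bd}
\beta_k+d_k=\frac{r(n-k+1)}2 .
\end{equation}

(\emph{Construction})
For levels in $[0,1]$, write $V_k=(n-k)\lambda_k$. The value of $F$ in $g_k(\one,\lambda)$ is $k(k+1)/2+V_k(n+k+1)/2$. Therefore
\begin{align}
g_k&=\beta_kV_k-D_k-\sum_{i<k}V_i,\label{eq:gk}\\
g_k-g_{k-1}&=(n-k)\beta_k(\lambda_k-\lambda_{k-1})-d_k(1-\lambda_{k-1}),\label{eq:inc}
\end{align}
where the second line uses $\beta_{k-1}+1=\beta_k-r/2$ and~\eqref{eq:bd}.

For $k\le K$, choose $\lambda^*_k$ so that the right side of~\eqref{eq:inc} vanishes. By~\eqref{eq:bd}, this is equivalent to
\begin{equation}\label{eq:rec}
(n-k)(1-\lambda_k^*)=\Bigl(1-\frac r{2\beta_k}\Bigr)(n-k+1)(1-\lambda^*_{k-1}).
\end{equation}
Inductively, \eqref{eq:rec} gives $\lambda_k^*\le1$, and $d_k\ge0$ gives $\lambda^*_k\ge\lambda^*_{k-1}$. For $k>K$, put $\lambda^*_k=\lambda^*_K$. Then $g_k=0$ for $k\le K$, and $g_k\ge0$ for $k>K$ by~\eqref{eq:inc}.

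Let $R=(n-K)(1-\lambda_K^*)$. By~\eqref{eq:rec}, $R=n\prod_{k\le K}(1-r/(2\beta_k))$. Since $g_K=0$,
\[
\sum_{i<K}T_i+(n-K+1)T_K=r\Bigl(\frac{n(n+1)}2-\frac{R(n+K+1)}2\Bigr).
\]
Also $\sum_{k>K}(T_k-T_K)=R(n-K+1)/2$. Adding these identities and dividing by $n(n+1)/2$ yields~\eqref{eq:cn}.

(\emph{Lower bound})
If $K=0$, then $c_n(r)=1$ and there is nothing to prove. Otherwise, take any schedule with $g\ge0$ and number its jobs in order of completion. Now let $V_k=\sum_{j>k}e_j(C_k)$ and $V_k^*=(n-k)\lambda^*_k$. Since $C_k\ge k+V_k$, it suffices to prove $\sum_kV_k\ge\sum_kV_k^*$.

In the second expression of~\eqref{eq:F}, take the identity permutation with probability $\sigma\in[0,1]$, and otherwise permute $k+1,\dots,n$ uniformly. Averaging gives
\[
F(e(C_k))\le\frac{k(k+1)}2+\sum_{j>k}\Bigl(\sigma j+(1-\sigma)\frac{n+k+1}2\Bigr)e_j(C_k).
\]
We combine this with $A(C_k)=\sum_{i<k}C_i+(n-k+1)C_k$ and $g(C_k)\ge0$ to obtain
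\begin{equation}\label{eq:dual}
\sum_{j>k}\Bigl[\beta_k+r\sigma\Bigl(j-\frac{n+k+1}2\Bigr)\Bigr]e_j(C_k)\ \ge\ D_k+\sum_{i<k}V_i .
\end{equation}
For $\sigma=0$, the left side is $\beta_kV_k$. By~\eqref{eq:gk}, the values $V^*_k$ satisfy this relation with equality for $k\le K$. Induction gives $V_k\ge V^*_k$ for $k\le K$.

Now take $k=K$ and $\sigma=2\beta_K/(r(n-K+1))$. This lies in $(0,1]$ by~\eqref{eq:bd} and $d_K\ge0$. The bracket in~\eqref{eq:dual} becomes $r\sigma(j-K)$, and the right side is at least $\beta_KV_K^*$. Job $j$ contributes at least $e_j(C_K)$ to each of $V_K,\dots,V_{j-1}$. Hence
\[
\sum_{k\ge K}V_k\ \ge\ \sum_{j>K}(j-K)e_j(C_K)\ \ge\ \frac{n-K+1}2\,V_K^*=\sum_{k\ge K}V^*_k .
\]
Adding the inequalities $V_k\ge V_k^*$ for $k<K$ completes the proof.
\end{proof}

\begin{lemma}[Monotonicity in the number of jobs]\label{lem:mono}
We have $c_1(r)\le c_2(r)\le\dots\le c_n(r)$.
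\end{lemma}

\begin{proof}
For real $N\in[2,n+1]$, put $B_i=(r-2)N+(r+2)i$ and
\[
G_k(N)=\Bigl(r-1+\frac{(r+1)k}N\Bigr)\prod_{i=1}^k\Bigl(1-\frac r{B_i}\Bigr).
\]
For integer $N$, we have $r-c_{N-1}(r)=G_{\lfloor N/(r+1)\rfloor}(N)$. At $N=(r+1)k$, we have $B_k=r^2k$, and thus $G_k(N)=G_{k-1}(N)$. It therefore suffices to show that $G_k$ is nonincreasing where $(r+1)k\le N\le(r+1)(k+1)$.

If $r\le2$, every factor is nonnegative and nonincreasing in $N$. If $r>2$, then
\begin{equation}\label{eq:logder}
\frac{d}{dN}\log G_k=\sum_{i=1}^k\frac{r(r-2)}{B_i(B_i-r)}-\frac{(r+1)k}{N\bigl((r-1)N+(r+1)k\bigr)} .
\end{equation}
We have $B_i(B_i-r)\ge(B_i+1)(B_{i-1}+1)$. By telescoping, the sum in~\eqref{eq:logder} is at most
\[
\frac{r(r-2)k}{(B_0+1)(B_k+1)}\le\frac{r(r-2)k}{B_0(B_k+2)}=\frac{rk}{N(B_k+2)} .
\]
Finally,
\[
r\bigl((r-1)N+(r+1)k\bigr)=(r+1)B_k+2\bigl(N-(r+1)k\bigr)\le(r+1)(B_k+2).
\]
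The last two displays show that~\eqref{eq:logder} is nonpositive.
\end{proof}

\begin{theorem*}[Restatement of Theorem~\ref{thm:main}]
The filtered priority rule is $r$-robust and $c_n(r)$-consistent, and this consistency is optimal among deterministic $r$-robust schedulers, even with size advice. Formula~\eqref{eq:c} holds for $r\ge2$, and the rule satisfies~\eqref{eq:smooth} for $r>2$.
\end{theorem*}

\begin{proof}
(\emph{Safety})
The run is well defined by Lemma~\ref{lem:shape} and keeps $g\ge0$ by Proposition~\ref{prop:perfect}. Lemma~\ref{lem:unsafe} gives robustness.

(\emph{Optimality: lower bound})
Run any deterministic $r$-robust scheduler on $y=p=\one$. It keeps $g\ge0$ by Lemma~\ref{lem:unsafe}, so its ratio is at least $c_n(r)$ by Lemma~\ref{lem:unit}.

(\emph{Optimality: upper bound})
Let $p_1\le\dots\le p_n$ and $p_0=0$. For each $i$, let $p^{(i)}$ consist of $i-1$ zeros followed by ones. Let $\lambda^{(i)}$ consist of $i-1$ zeros followed by the levels of Lemma~\ref{lem:unit} for $n-i+1$ jobs. Leading zeros contribute nothing to the times or the margins, so
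\[
g_k(p^{(i)},\lambda^{(i)})\ge0\quad\text{for all }k,\qquad \sum_kT_k(p^{(i)},\lambda^{(i)})=c_{n-i+1}(r)\,F(p^{(i)}).
\]
We have $p=\sum_i(p_i-p_{i-1})p^{(i)}$. By the integral in~\eqref{eq:F}, also $F(p)=\sum_i(p_i-p_{i-1})F(p^{(i)})$. Define the nondecreasing levels $\hat\lambda=\sum_i(p_i-p_{i-1})\lambda^{(i)}$ and the times $\hat T_k=T_k(p,\hat\lambda)$. Superadditivity, linearity and Lemma~\ref{lem:mono} give
\begin{equation}\label{eq:ref}
g_k(p,\hat\lambda)\ge0\quad\text{for all }k,\qquad \sum_k\hat T_k\le c_n(r)\,\OPT .
\end{equation}

By Lemma~\ref{lem:shape}, the filtered priority rule completes the jobs in order, possibly with ties. Thus $C_k=p_1+\dots+p_k+(n-k)\ell(C_k)$. We prove by induction that $\ell(C_k)\le\hat\lambda_k$ for all $k<n$, starting from $C_0=0$. This gives $C_k\le\hat T_k$ for all $k\le n$, and the upper bound then follows from~\eqref{eq:ref}.

Fix $k<n$, assume the claim for smaller indices, and put $m=n-k+1\ge2$. Consider the concave function
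\[
\Phi(u,v)=rF(p_1,\dots,p_{k-1},u,v,\dots,v)-\sum_{i<k}\hat T_i-m\Bigl(\sum_{i<k}p_i+u+(m-1)v\Bigr).
\]
For $t\in[C_{k-1},C_k]$ we have $A(t)=\sum_{i<k}C_i+mt$. The induction hypothesis therefore gives $g(t)\ge\Phi(e_k(t),\ell(t))$. By~\eqref{eq:ref} and~\eqref{eq:rr},
\[
\Phi(p_k,\hat\lambda_k)=g_k(p,\hat\lambda)\ge0,\qquad
\Phi(\hat\lambda_k,\hat\lambda_k)\ge\Phi(\hat\lambda_{k-1},\hat\lambda_{k-1})=g_{k-1}(p,\hat\lambda)\ge0 .
\]
Concavity now gives $\Phi(u,\hat\lambda_k)\ge0$ for $\hat\lambda_k\le u\le p_k$. Moreover, $\Phi(u,\cdot)$ is strictly increasing on $[0,u]$, because~\eqref{eq:F} shows that its slope there is at least $(m-1)\bigl(r(m+2)/2-m\bigr)>0$.

Suppose that $\ell(C_k)>\hat\lambda_k$. Since $\ell(C_{k-1})\le\hat\lambda_{k-1}\le\hat\lambda_k$, there is a time $t\in(C_{k-1},C_k)$ at which $\ell$ is increasing and $\hat\lambda_k<\ell(t)\le e_k(t)\le p_k$. Lemma~\ref{lem:shape} then gives
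\[
0=g(t)\ge\Phi(e_k(t),\ell(t))>\Phi(e_k(t),\hat\lambda_k)\ge0,
\]
which is a contradiction.

(\emph{Arbitrarily many jobs})
By Lemma~\ref{lem:mono}, the supremum is the limit as $n\to\infty$. The factor in front of the product in~\eqref{eq:cn} tends to $r$. For $r>2$, the product tends to
\[
\exp\Bigl(-\int_0^{1/(r+1)}\frac{r\,dx}{r-2+(r+2)x}\Bigr)=\Bigl(\frac{(r-2)(r+1)}{r^2}\Bigr)^{r/(r+2)} .
\]
For $r=2$, the product is $\prod_{k\le K}(1-1/(2k))$, which tends to zero. Both cases agree with~\eqref{eq:c}.

(\emph{Imperfect advice})
Number the jobs in the advised order, and let $W(t)=\sum_{i<j}\ell(\min(t,C_i,C_j))$. Since the machine never idles,
\[
A(t)=\sum_je_j(t)+\sum_{i<j}\bigl[e_i(\min(t,C_j))+e_j(\min(t,C_i))\bigr].
\]
The first term in brackets is at most $e_i(t)$. The second equals $\ell(\min(t,C_i,C_j))$, because $j$ cannot be the leader while $i$ is unfinished. Consequently,
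\begin{equation}\label{eq:waste}
A(t)\le F(e(t))+\eta(e(t))+W(t).
\end{equation}
In particular, $\ALG\le\OPT+\eta(p)+W$, where $W$ is the final value of $W(t)$.

Assume that $W>0$, and let $t$ be the end of the last piece on which the level increases. Then $W(t)=W$ and $g(t)=0$. Writing $e=e(t)$ and $\ell=\ell(t)$, we obtain from~\eqref{eq:waste} that
\begin{equation}\label{eq:s1}
(r-1)F(e)\le\eta(e)+W .
\end{equation}
Let $k_h=\#\{j:e_j>h\}$ and $n_h=\#\{j:p_j>h\}$. Each term of $W$ is at most $\min(e_i,e_j,\ell)$, so $W\le\int_0^\ell\binom{k_h}2dh$. By~\eqref{eq:F},
\begin{equation}\label{eq:s2}
F(e)\ge W+\int_\ell^\infty\frac{k_h^2}2\,dh .
\end{equation}
Next, $\eta(e)=\int_0^\infty\#\{i<j:e_i>h\ge e_j\}\,dh$. The pairs with $p_j\le h$ contribute at most $\eta(p)$. In every other pair, job $j$ is unfinished, so $h\ge e_j\ge\ell$. There are at most $k_h(n_h-k_h)$ such pairs. Hence
\begin{equation}\label{eq:s3}
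\eta(e)\le\eta(p)+\int_\ell^\infty k_h(n_h-k_h)\,dh .
\end{equation}
Combining~\eqref{eq:s1}--\eqref{eq:s3} and maximizing over $k_h$,
\[
(r-2)W\le\eta(p)+\int_\ell^\infty\Bigl(k_hn_h-\frac{r+1}2k_h^2\Bigr)dh
\le\eta(p)+\int_0^\infty\frac{n_h^2\,dh}{2(r+1)}\le\eta(p)+\frac{\OPT}{r+1}.
\]
This proves~\eqref{eq:smooth}.
\end{proof}

\begin{theorem*}[Restatement of Theorem~\ref{thm:rand}]
For $r\ge2$ and either kind of advice, $1/(600r^3)\le c^{\rm rand}(r)-1\le C/r^3$.
\end{theorem*}

\begin{proof}
It suffices to prove the lower bound for size advice and the upper bound for order advice.

(\emph{Lower bound})
Let $n=\lceil6r\rceil$ and give the advice $y_j=1+(j-1)/n$. We compare the instance $y$ with the instance
\[
p_1=1,\qquad p_j=\frac1{n(j-1)}\quad(j\ge2).
\]
Then $p\le y$, $F(p)\le\sum_jjp_j\le3$ and $F(y)\le n(n+1)$. Use the same seed for both runs. They coincide up to the first time $\tau$ at which $e_j(\tau)=p_j$ for some $j$, and robustness makes $\tau$ almost surely finite.

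If $e_1(\tau)=1$, then $\tau\ge1$ and the run on $p$ costs at least $n$. Robustness limits the probability of this event to $3r/n\le1/2$.

Otherwise $e_j(\tau)=p_j$ for some $j\ge2$, and no job of $y$ has completed by time $\tau$. On the instance $y$, the inequalities $C_k\ge\sum_ie_i(C_k)$ give
\[
\ALG-F(y)\ge\sum_{i<k}\bigl[e_i(C_k)+e_k(C_i)-y_i\bigr],
\]
and every term is nonnegative. Consider the term of a pair $i<j$. If $C_i\le C_j$, it equals $e_j(C_i)\ge p_j$. If $C_i>C_j$, it is at least $y_j-y_i\ge1/n\ge p_j$. These terms sum to at least $(j-1)p_j=1/n$.

The expected excess on $y$ is therefore at least $1/(2n)$. Since $n\le6.5r$ and $n+1\le7r$,
\[
c-1\ge\frac1{2n^2(n+1)}\ge\frac1{600r^3}.
\]

(\emph{The scheduler})
Fix $s\ge4$. The \emph{nominal run} serves the jobs one at a time in the advised order. While it serves job $k$, its service vector is $x=(p_1,\dots,p_{k-1},u,0,\dots,0)$ with $0<u\le p_k$. At that point $w=n-k$ jobs are waiting, and the accumulated nominal cost is $b=\sum_i(n-i+1)x_i$.

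Our scheduler follows the nominal run with pauses. It pauses whenever $b\in\{2^i:i\in\mathbb Z\}$, $w\ge1$ and $b>sF(x)$. During the pause, it \emph{probes} a uniformly random waiting job by serving it for time
\[
h=\frac b{s\,w^2},
\]
or until the job completes. As soon as a probe completes a job, or job $n$ comes into service, it switches permanently to Round Robin.

A probed job finishes early when its turn comes. Its size is then known, and the scheduler idles for the rest of its nominal slot. The nominal run is thus independent of the random choices. Probes may accumulate at time zero, but their lengths are summable and the earliest ones are too short to complete any job, so the schedule is well defined. Each probe adds at most $(w+1)h\le2b/(sw)$ to the cost.

(\emph{Robustness})
Let $b_0$ be the least power of two that is at least $32s\,\OPT$, and let $b^*$ be the nominal cost at the switch. Since $F(x)\le\OPT$, every power of two $b\ge b_0$ reached before the switch triggers a probe. By~\eqref{eq:F}, the number of jobs of size greater than $h$ is then at most $\sqrt{2\,\OPT/h}\le w/4$. Given the past, the probe therefore completes a job with probability at least $3/4$.

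It follows that $\Pr[b^*>2^ib_0]\le4^{-i-1}$ for $i\ge0$, and
\[
\mathbb E\,b^*\le b_0+\sum_{i\ge0}2^ib_0\,4^{-i-1}=\tfrac32b_0\le96s\,\OPT .
\]
The probes cost at most $4b^*/s\le b^*$ in total. Round Robin on the remaining work adds at most $2\,\OPT$. Hence $\mathbb E\,\ALG\le(192s+2)\OPT\le193s\,\OPT$.

(\emph{Consistency})
Suppose that $p_1\le\dots\le p_n$, and consider a probe made while job $k$ is in service. Put $P=\sum_ix_i$ and $H=\max_ix_i$. Since the completed jobs are sorted,
\[
b=wP+P+F(p_1,\dots,p_{k-1},0,\dots,0)\le wP+2F(x).
\]
The probe requires $F(x)<b/s\le b/4$, so $b<2wP$. Together with $sP\le sF(x)<b$, this gives $w>s/2$.

The Cauchy--Schwarz inequality applied to the integral in~\eqref{eq:F} gives $F(x)\ge P^2/(2H)$. Therefore $b^2/(8w^2H)<b/s$. Every waiting job has size at least $H$, so $\OPT\ge w^2H/2$. We conclude that
\[
b<\frac{8w^2H}s\le\frac{16\,\OPT}s,\qquad h<\frac{8H}{s^2}\le\frac H2 .
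\]
Probe lengths at least double from one probe to the next. The total length of all probes up to and including this one is thus at most $2h<H$, and no probe completes a job.

The nominal run costs $\OPT$. Each probe adds at most $4b/s^2$, and the values of $b$ are distinct powers of two below $16\,\OPT/s$. Hence $\ALG\le(1+128/s^3)\OPT$ on every run.

For $r\ge772$, take $s=r/193$. For $2\le r<772$, use Round Robin, which is $2$-robust and $2$-consistent. In both cases the claim holds with $C=10^9$.
\end{proof}

\end{document}
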